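# NEARLY OPTIMAL RATES FOR THE MAXIMUM LIKELIHOOD ESTIMATOR IN THE CONVOLUTION MODEL WITH A PIECEWISE MONOTONIC KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convolution model with a bounded, piecewise monotonic kernel and mixing distributions on $[0,1]$, the maximum likelihood estimator is shown to be minimax in the squared Hellinger distance up to a factor of order $(\log n)^3$, both globally and locally at every mixing distribution. This follows from a bound for general mixtures with finite bracketing numbers. For kernels supported on $[0,1]$, bounded away from zero and infinity there and having polynomial bracketing numbers, the worst-case rate is computed, up to logarithms, from the Fourier coefficients. For a certain absolutely continuous kernel, the estimator loses a power of $n$ along a subsequence.

**Keywords:** maximum likelihood estimator, mixture model, Hellinger distance, local minimax risk, rate of convergence.

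**Mathematics Subject Classification:** 62G07, 62G20, 62C20.

## 1. INTRODUCTION

Let $\mathcal K=\{k_y: y\in\mathcal Y\}$ be a jointly measurable family of finite probability densities with respect to a $\sigma$-finite measure $\mu$. We observe independent variables $X_1,\dots,X_n$, $n\ge2$, whose common distribution $P$ has a density

$$f_0\in\mathcal F=\Big\{f_\theta=\int k_y\,d\theta(y):\ \theta\text{ a probability measure on }\mathcal Y\Big\}.$$

A maximum likelihood estimator (MLE) $\hat f_n$ is any maximizer of $\prod_i f(X_i)$ over the whole of $\mathcal F$. We assume that one exists. Its error is measured by

$$h^2(\hat f_n,f_0)=\frac12\int\Big(\sqrt{\hat f_n}-\sqrt{f_0}\Big)^2d\mu .$$

In the convolution model, $k_y=k(\cdot-y)$ and $\mathcal Y=[0,1]$.

Van de Geer [7, 8], using the theorem of Ball and Pajor [2], showed that covering numbers of $\mathcal K$ of order $\delta^{-w}$ lead to the rate $n^{-(2+w)/(4+4w)}$, with corrections for the region where $f_0$ is small. Majerski [11] pointed out that the jumps of two kernels treated there force $w=2$, and obtained $n^{-1/3}(\log n)^{1/6}$ for them. These upper bounds leave open what the rate is for a given kernel, and whether another estimator can do better.

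General theory does not answer this. Minimax rates are governed by Hellinger entropy [4], the bounds for the MLE involve integrals of bracketing entropy [15], and the MLE can be suboptimal [5]. Its near-optimality is known for particular kernels, notably the Gaussian and Poisson ones (see [9, 16] and the references there). For finite families $\mathcal K$, the optimal rate in the worst case over families of a given size is obtained in [6].

Here the MLE is compared with the best estimator for the given family, near the given $f_0$. The general bounds are stated below and proved in Section 2. In Section 3 they yield optimality, up to logarithms, for all bounded piecewise monotonic kernels, with no assumption on the mixing distribution on $[0,1]$. In Section 4 the worst-case rate is computed for a class of rough kernels, and it turns out not to be determined by $w$. Section 5 shows that bounded variation cannot replace piecewise monotonicity. We do not claim that the powers of the logarithm are sharp.

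Throughout, $P_n$ is the empirical measure and $Qg=\int g\,dQ$. The letters $c,C$ denote positive constants, which are absolute in Sections 1 and 2.

Let $N$ be the least number of cells in a measurable partition of $\mathcal Y$ such that each cell admits a finite function $\omega$ with

$$|k_y-k_{y'}|\le\omega\quad\text{for all }y,y'\text{ in the cell},\qquad\int\omega\,d\mu\le\frac1n .$$

We always assume that this bracketing number is finite, and put

$$L=\log(n+N).$$

In the convolution model, $L=O(\log n)$ if $k$ has bounded variation, or if $k$ is Hölder continuous on $[0,1]$ and vanishes elsewhere.

For a discrete $\theta$ with atoms $y_1,\dots,y_M$ and weights $\theta_1,\dots,\theta_M$, define

$$I_\theta=\left(\int\frac{\theta_jk_{y_j}\,\theta_lk_{y_l}}{f_\theta+f_0}\,d\mu\right)_{j,l\le M},$$

where $0/0=0$. Up to a factor 2, this is the Fisher information for relative changes of the weights in the mixture $(f_\theta+f_0)/2$. The *local dimension* is

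$$D_n(f_0,r)=\sup\big\{\log\det(\mathrm{Id}+nI_\theta):\ M\le n+N,\ h(f_\theta,f_0)\le r\big\},$$

with $\sup\emptyset=0$.

The *isolation number* $s_n$ is the largest $m\ge0$ for which there are $y_1,\dots,y_m\in\mathcal Y$, weights $a_j>0$ with $\sum a_j\le1$, and sample points $x_1,\dots,x_m$ such that

$$a_jk_{y_j}(x_j)>f_0(x_j)+\sum_{l\ne j}a_lk_{y_l}(x_j),\qquad j=1,\dots,m.\tag{1}$$

It counts the observations that can simultaneously be given components of their own.

Finally, let

$$R_n(f_0,r)=\inf_{\tilde f}\ \sup\big\{E_fh^2(\tilde f,f):\ f\in\mathcal F,\ h(f,f_0)\le r\big\},$$

where the estimators $\tilde f$ may depend on $f_0$ and $r$. The minimax risk over $\mathcal F$ is $R_n=R_n(f_0,1)$.

**Theorem 1.** *For every $f_0\in\mathcal F$ there is an event of probability at least $1-1/n$ on which every MLE satisfies $h(\hat f_n,f_0)\le r$ for all $r>0$ such that*

$$nr^2\ge CL^2\big(D_n(f_0,r)+s_n+1\big).$$

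**Theorem 2.** *For every $f_0\in\mathcal F$ and $r>0$,*

$$R_n(f_0,r)+\frac1n\ge c\min\Big\{\frac{D_n(f_0,r)}{nL},\ r^2\Big\}.$$

**Corollary 1.** *On the event of Theorem 1, $h(\hat f_n,f_0)\le r$ whenever*

$$r^2\ge CL^3\Big(R_n(f_0,r)+\frac1n\Big)+CL^2\,\frac{s_n}{n}.$$

Indeed, for $C$ large the minimum in Theorem 2 cannot equal $r^2$. Hence $D_n(f_0,r)\le L(nR_n(f_0,r)+1)/c$, and Theorem 1 applies.

Thus, up to powers of $L$, the MLE can be suboptimal only if many observations can be isolated. If $k_y\le Bf_0$ for all $y$, then (1) gives $a_j>1/B$, so $s_n\le B$. This already covers location mixtures in $\mathbb R^d$ with bounded $\mathcal Y$ and Lipschitz $\log k$.

The proof of Theorem 1 starts from the basic inequality for convex classes [7, 8]. It then removes the atoms of the mixture, a fixed fraction at a time. Iterations of this kind are known from Talagrand [13] and from Reis and Rothvoss [12], and the extreme point argument used in each step goes back to Beck and Fiala [3]. The new ingredient is Lemma 3, which shows that the removal costs little likelihood however many atoms there are.

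We need empirical process bounds only for finite mixtures. Let $\Phi_t$ be the class of functions

$$\phi=\frac{b_0f_0+\sum_{j=1}^tb_ja_jk_{y_j}}{f_0+\sum_{j=1}^ta_jk_{y_j}},\qquad a_j\in[0,1],\quad b_j\in[-1,1],\quad y_j\in\mathcal Y,$$

on the set $\{f_0>0\}$. Note that $|\phi|\le1$.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-1/n$ on which all $f_0(X_i)$ are positive and, for all $t\ge1$ and $\phi\in\Phi_t$,*

$$P_n\phi\le P\phi+\frac14P\phi^2+\frac{CtL}n,\qquad P_n\phi^2\le2P\phi^2+\frac{CtL}n .$$

*Proof.* Group the functions according to the cells containing the $y_j$ and the intervals of length $1/n$ containing the $a_j$ and $b_j$. There are at most $e^{CtL}$ groups. Fix a member $\phi^*$ of a group, with parameters $y_j^*$, and let $\omega_j$ correspond to the cell of $y_j^*$. All denominators are at least $f_0$. Hence, within the group,

$$|\phi-\phi^*|\le\eta:=\min\Big\{2,\ \frac1n+\frac2{f_0}\sum_{j=1}^t\Big(\omega_j+\frac{2k_{y_j^*}}n\Big)\Big\},\qquad P\eta\le\frac{7t}n .$$

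By Bernstein's inequality, a function $|\xi|\le2$ satisfies $P_n\xi\le P\xi+P\xi^2/4+4x/n$ with probability at least $1-e^{-x}$. Apply this to $\phi^*$, $(\phi^*)^2$ and $\eta$, with $x$ a large multiple of $tL$, and sum the exceptional probabilities over the groups and over $t$. Since $|\phi^2-(\phi^*)^2|\le2\eta$, both inequalities follow. □

## 2. GENERAL MIXTURE MODEL

For $f\in\mathcal F$, put

$$\psi_f=\frac{f-f_0}{f+f_0},\qquad\Delta(f)=\int\frac{(f-f_0)^2}{f+f_0}\,d\mu .$$

The function $\psi_f$ is concave in $f$, and

$$P\psi_f=-\tfrac12\Delta(f),\qquad P\psi_f^2\le\Delta(f),\qquad2h^2(f,f_0)\le\Delta(f).\tag{2}$$

For a mixture $f=f_\theta$ with $M$ atoms, write

$$\pi_j=\frac{\theta_jk_{y_j}}{f+f_0},\qquad v_j=\big(\pi_j(X_1),\dots,\pi_j(X_n)\big)\in\mathbb R^n,$$

and let $\Gamma$ be the Gram matrix of $v_1,\dots,v_M$. Given $q\in(0,1]$, call an index $j$ *heavy* if $\theta_j>q/2$ or $\max_i\pi_j(X_i)>q$, and *light* otherwise.

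**Lemma 2.** *There are at most $(12s_n+2)/q$ heavy indices.*

*Proof.* At most $2/q$ indices have $\theta_j>q/2$. Let $H$ be the set of the other heavy indices. For $j\in H$, put $a_j=\theta_j/q\le1/2$ and choose a sample point $x_j$ with

$$a_jk_{y_j}(x_j)>f(x_j)+f_0(x_j).$$

Retain the elements of $H$ independently, each with probability $q/6$. Given that $j$ is retained, the sums $\sum a_l$ and $\sum a_lk_{y_l}(x_j)$ over the other retained indices have expectations at most $1/6$ and $f(x_j)/6$. With probability at least $1/2$, they are at most $1/2$ and $f(x_j)$, respectively. The retained indices for which this happens have total weight at most 1 and satisfy (1). Taking the expectation of their number gives $s_n\ge q|H|/12$. □

**Lemma 3.** *There is an absolute constant $C_0\ge12$ such that the following holds on $\Omega$. Let $\kappa\ge1$ and $m\ge s_n+1$. Let $f=f_\theta$ have $M\ge C_0mL$ atoms and satisfy*

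$$n\Delta(f)\le2\kappa mL^2,\qquad\log\det(\mathrm{Id}+nI_\theta)\le m/\kappa .$$

*Then the $(\lfloor M/4\rfloor+1)$-th largest eigenvalue $\lambda$ of $\Gamma$ satisfies*

$$M\lambda\le C\Big(mL+\frac{m^2L^3}M\Big),$$

*where $C$ does not depend on $\kappa$.*

*Proof.* We shall select a small fraction $q$ of the atoms, increase their weights, and apply Lemma 1 to the resulting mixture. Assume $\lambda>0$ and put

$$t=\big\lceil200\max\{m,\sqrt{mM}/L\}\big\rceil,\qquad q=t/M .$$

For $C_0$ large, $t\le M/16$. By Lemma 2, at most $12m/q\le M/16$ indices are heavy.

*Step 1: selection.* Let $V\subset\mathbb R^n$ be a subspace of dimension at most $M/16$. We claim that at least $M/16$ light indices satisfy

$$\operatorname{dist}^2(v_j,V)\ge\lambda/16.\tag{3}$$

Otherwise, adjoin to $V$ these vectors and the heavy ones. The resulting space $V'$ has dimension at most $3M/16$, and $\sum_j\operatorname{dist}^2(v_j,V')\le M\lambda/16$. But this sum is at least the sum of the eigenvalues of $\Gamma$ after the first $\dim V'$, which exceeds $M\lambda/16$. This proves the claim.

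With the sample fixed, choose $t$ indices successively. Each is drawn uniformly from the light indices satisfying (3), where $V$ is the span of the vectors already chosen. Let $J$ be the set obtained, and let $\Gamma_J$ and $I_J$ be the corresponding principal submatrices of $\Gamma$ and $I_\theta$. By construction,

$$\det\Gamma_J\ge(\lambda/16)^t.\tag{4}$$

At each draw, every index has conditional probability at most $16/M$. Since $\sum_j\pi_j\le1$ and $e^x\le1+2x$ on $[0,1]$,

$$E\exp\Big(\frac1q\sum_{j\in J}\pi_j(X_i)\Big)\le\Big(1+\frac{32}t\Big)^t\le e^{32},\qquad i=1,\dots,n.$$

Next, let $w_j$ be the columns of $I_\theta^{1/2}$. Then $E\sum_{j\in J}w_jw_j^T\preceq16qI_\theta$. Put $\beta=\kappa/(qL)^2$ and $A=\beta nI_J$. Concavity of $\log\det$ gives

$$\begin{aligned}E\log\det(\mathrm{Id}+A)&=E\log\det\Big(\mathrm{Id}+\beta n\sum_{j\in J}w_jw_j^T\Big)\le\log\det(\mathrm{Id}+16q\beta nI_\theta)\\&\le\max\{1,16q\beta\}\,\frac m\kappa\le\max\Big\{m,\frac{16mM}{tL^2}\Big\}\le t .\end{aligned}$$

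Apply Markov's inequality to the sum of the $n$ exponentials and to $\log\det(\mathrm{Id}+A)$. We obtain a set $J$ for which (4) holds together with

$$\max_i\sum_{j\in J}\pi_j(X_i)\le q(32+\log3n)\le35qL,\qquad\log\det(\mathrm{Id}+A)\le3t.\tag{5}$$

*Step 2: increasing the weights.* For $j\in J$, let $a_j=\theta_j/(35qL)\le1$. For $b\in[-1,1]^J$, consider

$$\phi=\frac{\sum_Jb_ja_jk_{y_j}}{f_0+\sum_Ja_jk_{y_j}}\in\Phi_t .$$

By (5), the denominator is at most $2(f+f_0)$ at the sample points. Hence

$$nP_n\phi^2\ge\frac{b^T\Gamma_Jb}{(70qL)^2}.$$

On the set $S=\{f+f_0>4\kappa Lf_0\}$ we have $f-f_0\ge(f+f_0)/2$, so the integrand of $\Delta(f)$ is at least $\kappa Lf_0$ there. Thus $P(S)\le2mL/n$. Off $S$, we bound the denominator of $\phi$ from below by $f_0$ and use $1/f_0\le4\kappa L/(f+f_0)$. This gives

$$P\phi^2\le\frac{4\kappa L}{(35qL)^2}\,b^TI_Jb+\frac{2mL}n .$$

Put $B=\Gamma_J/(70^2q^2L^3)$. The second inequality of Lemma 1, multiplied by $n/L$, now yields

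$$b^TBb\le b^TAb+Ct\qquad\text{for all }b\in[-1,1]^J.\tag{6}$$

*Step 3: comparison of determinants.* Let $\gamma$ be a standard normal vector in $\mathbb R^J$, and let $\gamma'$ be centered normal with covariance $(\mathrm{Id}+A)^{-1}$. By (6),

$$\begin{aligned}\det(\mathrm{Id}+B)^{-1/2}=Ee^{-\gamma^TB\gamma/2}&\ge e^{-Ct}E\big[e^{-\gamma^TA\gamma/2}\mathbf 1\{\|\gamma\|_\infty\le1\}\big]\\&=e^{-Ct}\det(\mathrm{Id}+A)^{-1/2}\Pr(\|\gamma'\|_\infty\le1).\end{aligned}$$

By Anderson's inequality [1], decreasing the covariance of a centered normal vector does not decrease the probability of a symmetric convex set. So the last probability is at least $2^{-t}$, and (5) gives $\det B\le\det(\mathrm{Id}+B)\le e^{Ct}$. Together with (4), this shows that $\lambda\le Cq^2L^3$. Hence $M\lambda\le Ct^2L^3/M$, as required. □

*Proof of Theorem 1.* We work on $\Omega$ and take the constant of the theorem to be $\kappa^2$, where $\kappa\ge512$ will be chosen at the end. Define $m$ by $nr^2=\kappa mL^2$, so that

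$$m\ge\kappa\big(D_n(f_0,r)+s_n+1\big).$$

Suppose that $h(\hat f_n,f_0)>r$.

Differentiating the log-likelihood at $\hat f_n$ in the direction of $f_0$ gives $P_n(f_0/\hat f_n)\le1$. The function $(1-z)/(1+z)$ is convex and decreasing, so $P_n\psi_{\hat f_n}\ge0$. By (2), continuity and concavity, the segment from $f_0$ to $\hat f_n$ contains an $f$ with $\Delta(f)=r^2$ and $P_n\psi_f\ge0$.

By Carathéodory's theorem, there is a mixing distribution with at most $n+N$ atoms which gives the same values $f(X_i)$ and the same masses to the $N$ cells. Passing to it changes $f$ by at most $1/n$ in $L_1(\mu)$. Since $|\psi_f-\psi_{f'}|\le2|f-f'|/f_0$, it changes $\Delta$ by at most $4/n$. We thus obtain a finite mixture $f=f_\theta$ with

$$r^2/2\le\Delta(f)\le3r^2/2,\qquad P_n\psi_f\ge0.\tag{7}$$

The following reduction applies whenever $\Delta(f)\le2r^2$ and the number of atoms satisfies $C_0mL\le M\le n+N$. In that case $h(f,f_0)\le r$, so the assumptions of Lemma 3 hold.

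Consider the vectors $b\in\mathbb R^M$ which are orthogonal to the leading $\lfloor M/4\rfloor$ eigenvectors of $\Gamma$ and of $I_\theta$, and which satisfy

$$\sum_jb_j\theta_j=0,\qquad P\frac{f_0u}{f+f_0}=P_n\frac{f_0u}{f+f_0}=0,\qquad\text{where }u=\sum_jb_j\pi_j .$$

They form a subspace of dimension at least $M/2-3\ge M/4$. A vertex $b$ of its intersection with $[-1,1]^M$ has at least $M/4$ coordinates equal to $\pm1$. After a change of sign, at least $M/8$ of them equal $-1$. Therefore

$$f'=\sum_j(1+b_j)\theta_jk_{y_j}$$

belongs to $\mathcal F$ and has at most $7M/8$ atoms. A direct calculation gives

$$\psi_{f'}=\psi_f+\frac{2f_0}{f+f_0}\,u-\frac{2f_0}{f'+f_0}\,u^2.\tag{8}$$

The $(\lfloor M/4\rfloor+1)$-th eigenvalue $\lambda'$ of $I_\theta$ satisfies $(M/4)\log(1+n\lambda')\le m$, whence $n\lambda'\le8m/M$. Thus $Pu^2\le b^TI_\theta b\le8m/n$. Similarly, $nP_nu^2=b^T\Gamma b\le M\lambda$. From (2), (8) and Lemma 3,

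$$0\le\Delta(f')-\Delta(f)\le\frac{32m}n,\qquad nP_n\psi_{f'}\ge nP_n\psi_f-C\Big(mL+\frac{m^2L^3}M\Big).$$

Starting from (7), repeat the reduction until fewer than $C_0mL$ atoms remain. There are at most $8L$ steps. They increase $\Delta$ by at most $256mL/n\le r^2/2$, so the condition $\Delta\le2r^2$ is never violated. The values of $M$ decrease geometrically, so the sum of their reciprocals is at most $8/(C_0mL)$. The final mixture $f^*$ therefore satisfies

$$\Delta(f^*)\ge r^2/2,\qquad nP_n\psi_{f^*}\ge-CmL^2 .$$

On the other hand, $\psi_{f^*}\in\Phi_t$ for some $t<C_0mL$. Lemma 1 and (2) give

$$nP_n\psi_{f^*}\le-\frac n4\Delta(f^*)+CmL^2\le\Big(C-\frac\kappa8\Big)mL^2 .$$

None of the constants $C$ depends on $\kappa$. A sufficiently large absolute $\kappa$ gives a contradiction. □

*Proof of Theorem 2.* Take $f=f_\theta$ as in the definition of $D_n(f_0,r)$, and put

$$D=\log\det(\mathrm{Id}+nI_\theta),\qquad W=\min\{D/L-1,\ nr^2\}.$$

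It suffices to prove that $R_n(f_0,r)\ge cW/n$ when $W\ge32$.

By the Cauchy–Schwarz inequality, $I_\theta\preceq\mathrm{Id}$. Let $\lambda_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of the form $I_\theta$ restricted to the hyperplane $\sum b_l\theta_l=0$. Since $\log(1+nx)\le\min\{nx,L\}$ on $[0,1]$, interlacing gives

$$\sum_j\min\{n\lambda_j/L,1\}\ge D/L-1.$$

Hence we can choose $0\le c_j\le L^{-1/2}$ such that $w_j=n\lambda_jc_j^2\le1$ and $\sum w_j=W$. For a vector of signs $\varepsilon$, put

$$b(\varepsilon)=\frac18\sum_j\varepsilon_jc_je_j,\qquad f_\varepsilon=\bar f+\frac12\sum_lb_l(\varepsilon)\theta_lk_{y_l},\qquad\bar f=\frac{f+f_0}2 .$$

By Hoeffding's inequality, the proportion of $\varepsilon$ with $\|b(\varepsilon)\|_\infty>1$ is at most $2e^Le^{-32L}\le1/2$. Discard these vectors. For the others, $f_\varepsilon\in\mathcal F$, $f_\varepsilon\le f+f_0$, and

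$$\int\frac{(f_\varepsilon-\bar f)^2}{\bar f}\,d\mu=\frac{W}{128n},\qquad h^2(f_\varepsilon,f_{\varepsilon'})\ge\frac{\rho(\varepsilon,\varepsilon')}{512n},\tag{9}$$

where $\rho(\varepsilon,\varepsilon')=\sum_jw_j\mathbf 1\{\varepsilon_j\ne\varepsilon_j'\}$. By convexity of $h^2$ and (9), $h(f_\varepsilon,f_0)\le r/\sqrt2+r/16<r$.

Again by Hoeffding's inequality, a $\rho$-ball of radius $W/4$ contains a proportion at most $e^{-W/8}$ of all sign vectors. So we can select at least $e^{W/8}/2$ of the remaining vectors with mutual distances exceeding $W/4$. By (9), the corresponding laws of the sample have Kullback–Leibler divergence at most $W/128$ from the law under $\bar f$. Fano's inequality bounds the average error probability of any test between them from below by

$$1-\frac{W/128+\log2}{W/8-\log2}\ge\frac12 .$$

The separation in (9) now gives $R_n(f_0,r)\ge cW/n$. □

## 3. CONVOLUTION MODEL WITH A PIECEWISE MONOTONIC KERNEL

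From now on, the observations are copies of $Y+Z$, where $Y$ and $Z$ are independent, $Y$ has an unknown distribution on $[0,1]$, and $Z$ has a known density $k$ on $\mathbb R$. An MLE exists if $k$ is bounded and upper semicontinuous. In this section and the next, constants may depend on $k$, but not on $f_0$ or $n$.

A comparison of two mixtures of $k_0$ and $k_1$, with weights $1/2$ and $1/2+c/\sqrt n$ on $k_0$, gives the usual two-point bound

$$R_n\ge c/n.\tag{10}$$

Call a bounded function $u\ge0$ *piecewise monotonic* if finitely many points $z_i$ divide $\mathbb R$ into open intervals on which $u$ is monotonic, and $u(z_i)\le\max\{u(z_i-),u(z_i+)\}$. Infinitely many jumps, singular parts, zeros of any order and unbounded support are allowed. Both kernels of [11] are of this kind, as is a version of every bounded unimodal density. We need only the weaker assumption

$$c_1u\le k\le c_2u\quad\text{for a piecewise monotonic }u\text{ and some }c_1,c_2>0.\tag{11}$$

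**Lemma 4.** *Under (11), for every $f_0\in\mathcal F$, $s_n\le CL$ with probability at least $1-1/n$.*

*Proof.* We first show that there are $\delta,c>0$ such that, for every $z$,

$$k\ge c\,k(z)\quad\text{on }[z-\delta,z]\quad\text{or on }[z,z+\delta].\tag{12}$$

It is enough to do so for $u$. Choose $\delta$ smaller than a third of each gap between the $z_i$, and such that $u\ge u(z_i\pm)/2$ within distance $2\delta$ on the corresponding side of $z_i$. If $z=z_i$, take the side of the larger limit. Otherwise, take the direction in which $u$ does not decrease. This works unless some $z_i$ is met within distance $\delta$. In that case $u(z)$ is at most the one-sided limit at $z_i$, and the opposite direction works with $c=1/2$.

The class $\mathcal K$ has a measurable majorant $K$ with $\int K\le2N$. By Markov's inequality, $\max_iK(X_i)/f_0(X_i)\le e^{3L}$ with probability at least $1-1/n$. On this event, every system (1) has $a_j\ge e^{-3L}$.

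Apply (12) with $z=x_j-y_j$. Together with (1), it shows that $a_j>c\sum a_l$, where the sum is over all $l\ne j$ with $y_l$ in one of the intervals $[y_j,y_j+\delta]$, $[y_j-\delta,y_j]$. Divide $[0,1]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta$. Classify the indices by the interval containing $y_j$ and by the side just obtained. Within a class, ordered by $y_j$ in the appropriate direction, the partial sums of the $a_j$ grow by a factor at least $1+c$ at each step. They lie between $e^{-3L}$ and 1, so the class has at most $CL$ elements. □

**Theorem 3.** *Let $k$ satisfy (11), with $N<\infty$. For every $f_0\in\mathcal F$, with probability at least $1-2/n$, every MLE satisfies*

$$h(\hat f_n,f_0)\le r\qquad\text{for all }r>0\text{ such that}\quad r^2\ge CL^3\Big(R_n(f_0,r)+\frac1n\Big).$$

*Moreover, for any measurable choice of the MLE,*

$$R_n\le\sup_{f_0\in\mathcal F}Eh^2(\hat f_n,f_0)\le CL^3R_n .$$

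*If $k$ itself is bounded and piecewise monotonic, then $L$ can be replaced by $\log n$.*

*Proof.* The first statement follows from Corollary 1 and Lemma 4. For the second, take $r^2=CL^3(R_n+1/n)$, use $h\le1$ on the exceptional event, and apply (10). A piecewise monotonic $k$ has bounded variation, so $N\le Cn$. □

The first statement can be read as follows. Suppose that $r^2\ge2CL^3/n$ and that the MLE misses $f_0$ by more than $r$ with probability exceeding $2/n$. Then every estimator has risk at least $r^2/(2CL^3)$ somewhere in the ball of radius $r$ around $f_0$, even if this ball is known in advance.

## 4. CONVOLUTION MODEL WITH A ROUGH KERNEL

Assume now that

$$c_1\mathbf 1_{[0,1]}\le k\le c_2\mathbf 1_{[0,1]},\qquad L=O(\log n).\tag{13}$$

Such a kernel satisfies (11), but its variation may be infinite. Let $\alpha_1\ge\alpha_2\ge\dots$ be the decreasing rearrangement of the numbers $|\int k(x)e^{i\pi\nu x}dx|$, $\nu\in\mathbb Z$. Put

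$$T(m)=\sum_{j>m}\alpha_j^2,\qquad m_n=\min\{m\ge1:\ nT(m)\le m^2\},\qquad p=\inf\Big\{q>0:\ \sum_j\alpha_j^q<\infty\Big\}.$$

**Theorem 4.** *Under (13),*

$$\frac{c\,m_n}{n\log n}\le R_n\le\sup_{f_0\in\mathcal F}Eh^2(\hat f_n,f_0)\le\frac{Cm_n(\log n)^4}n .$$

*In particular,*

$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac2{2+p},$$

*and the same holds for the maximal risk of the MLE.*

*Proof.* Regard $[0,2]$ as a circle. In the basis $e^{i\pi\nu x}/\sqrt2$, the coefficients of $k_y$ have moduli $\alpha_j/\sqrt2$, whatever $y$ is.

*Upper bound.* Let $m=m_n$, and let $G$ be the Gram matrix in $L_2[0,2]$ of functions $w_jk_{y_j}$, where $w_j\ge0$ and $\sum w_j\le1$. Let $V$ be spanned by the $m$ leading exponentials and by those $k_{y_j}$ for which $w_j>1/m$. Then $\dim V\le2m$ and

$$\sum_j\operatorname{dist}^2(w_jk_{y_j},V)\le T(m)/m\le m/n .$$

So the eigenvalues of $G$ after the first $2m$ have sum at most $m/n$. Since $\operatorname{tr}G\le c_2$,

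$$\log\det(\mathrm{Id}+nG)\le2m\log(1+c_2n)+m\le CmL.\tag{14}$$

Let $\theta$ be discrete. For $x\in[0,1]$ we have $c_1\theta[0,x]\le f_\theta(x)\le c_2\theta[0,x]$. Split the integral defining $I_\theta$ over the sets

$$E_l=\{x\in[0,1]:\ 2^{-l-1}<\theta[0,x]\le2^{-l}\},\qquad0\le l\le\log_2n .$$

The atoms whose kernels do not vanish identically on $E_l$ have total weight at most $2^{-l}$. Hence the contribution of $E_l$ is at most $(2/c_1)G$, where $G$ is formed with $w_j=2^l\theta_j$ for these atoms and $w_j=0$ for the others. The rest of $[0,1]$ contributes a matrix of trace at most $c_2/n$. The interval $[1,2]$ is treated in the same way, using $\theta[x-1,1]$.

The function $A\mapsto\log\det(\mathrm{Id}+A)$ is subadditive on positive semidefinite matrices. So (14) gives $D_n(f_0,r)\le Cm_nL^2$ for all $f_0$ and $r$. Theorem 1 and Lemma 4 yield the upper bound.

*Lower bound.* By (10), we may assume that $n$ and $m_n$ are large. Put $m=\lfloor(m_n-1)/2\rfloor$. Then $nT(2m)>4m^2$, and $m\le C\sqrt n\le n$.

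We choose $y_1,\dots,y_m$ greedily, as in the volume argument of Li and Siegel [10]. Given $y_1,\dots,y_{j-1}$, let $V$ be the span of the translates $k_{y_l}$ and $k_{y_l+1}$, $l<j$, on the circle. The average of $k_y\otimes k_y$ over the circle has eigenvalues $\alpha_i^2/2$. Hence the average of $\operatorname{dist}^2(k_y,V)$ is at least $T(2m)/2$. This function of $y$ has period 1, so some $y_j\in[0,1]$ satisfies $\operatorname{dist}^2(k_{y_j},V)\ge T(2m)/2$.

Let $\theta$ be uniform on the chosen points, and take $f_0=f_\theta$. Since $f_\theta+f_0\le2c_2$,

$$\det(nI_\theta)^{1/m}\ge\frac{nT(2m)}{4c_2m^2}\ge\frac1{c_2}.$$

Minkowski's determinant inequality gives $\log\det(\mathrm{Id}+nI_\theta)\ge m\log(1+1/c_2)$. The lower bound follows from Theorem 2 with $r=1$ and from (10).

*The exponent.* If $\sum\alpha_j^q<\infty$ and $q\le2$, then $T(m)\le Cm^{1-2/q}$, so $m_n\le Cn^{q/(2+q)}$. Conversely, let $m_n\le n^\beta$ for all large $n$, where $0<\beta<1$. Taking $n=\lfloor m^{1/\beta}\rfloor$, we get $m\alpha_{2m}^2\le T(m)\le m^2/n$ for large $m$. Hence $p\le2\beta/(1-\beta)$. It follows that $\limsup\log m_n/\log n=p/(2+p)$. □

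As an illustration, fix $0<\gamma<1/2$ and a small $\epsilon>0$, and consider on $[0,1]$ the kernels

$$k^{(1)}(x)=1+\epsilon\sum_{j\ge1}2^{-j\gamma}\cos(2\pi2^jx),\qquad k^{(2)}(x)=1+\epsilon\sum_{j\ge1}\frac{\cos(j\log j+2\pi jx)}{j^{1/2+\gamma}} .$$

Both are Hölder continuous of order $\gamma$ on $[0,1]$ (for the second, see [17, Chapter V, §4]). By Parseval's identity, both satisfy $\|k_y-k_{y'}\|_2\asymp|y-y'|^\gamma$ for small $|y-y'|$. So their $L_2$ covering numbers have the same exponent $w=1/\gamma$.

For $k^{(2)}$ we have $T(m)\asymp m^{-2\gamma}$. The upper estimate comes from the $L_2$ modulus of continuity, and the lower one from the coefficients with even $\nu$. The worst-case Hellinger rate is therefore $n^{-(2+w)/(4+4w)}$ up to logarithms, and van de Geer's exponent is attained.

The coefficients of $k^{(1)}$ form the convolution of a summable sequence with a sequence that is $O(1/|\nu|)$. Hence $p\le1$, and the jumps at the endpoints force $p=1$. The MLE then has rate at least as fast as $n^{-1/3+o(1)}$, however small $\gamma$ is. Thus the order of the covering numbers of $\mathcal K$ does not determine the rate.

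## 5. CONVOLUTION MODEL WITH AN ABSOLUTELY CONTINUOUS KERNEL

The kernel constructed below has bounded variation, so $L=O(\log n)$. It shows that assumption (11) cannot be omitted from Theorem 3, nor the term $s_n$ from Theorem 1.

**Theorem 5.** *There exist an absolutely continuous density $k$, vanishing outside $[0,1]$, and a sequence $n_j\to\infty$ with the following properties. For $n=n_j$,*

$$R_n\le n^{-1+1/j},$$

*whereas for the mixing distribution $\theta_0$ with masses $1/2$ at $0$ and at $1/2$, with probability at least $1/2$, every MLE satisfies*

$$h^2(\hat f_n,f_0)\ge n^{-2/3-1/j}.$$

*Proof.* We first describe one stage of the construction. Let $u$ and $v$ be $C^\infty$ densities, positive exactly on $(z,1)$ and $(z/4,1)$, respectively, where $0<z\le1/4$. Fix $H>0$. For large $n$, put $\sigma=n^{-2/3}$. Let $\zeta\ge0$ be a unimodal $C^\infty$ function with maximum $\zeta(z/2)=H$, supported within distance $n^{-3}$ of $z/2$. Define

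$$u^+=\Big(1-\sigma-\int\zeta\Big)u+\sigma v+\zeta .$$

Let $k$ be any continuous density, vanishing outside $[0,1]$, with $\|k-u^+\|_\infty\le1/n$. The constants below depend on $u,v,H$, but not on $n$ or $k$.

*The minimax risk.* In $L_1$, the kernel $k$ is within $C/n$ of $(1-\sigma)u+\sigma v$, whose derivatives of each order are bounded uniformly in $n$. A bounded subset of $C^d[0,2]$ has $\delta$-entropy $O(\delta^{-1/d})$ in the supremum norm [14, Theorem 2.7.1]. So, for every $d$, the class $\mathcal F$ is covered by $\exp(C_dn^{1/d})$ Hellinger balls of radius $Cn^{-1/2}$. By the theorem of Le Cam and Birgé [4], a class covered by $e^{n\tau^2}$ Hellinger balls of radius $\tau\ge n^{-1/2}$ has minimax risk $O(\tau^2)$. Hence

$$R_n\le C_d\,n^{-1+1/d}\qquad\text{for every }d.\tag{15}$$

*The MLE.* Let $E=[3z/4,z]$. For large $n$, the following three properties hold together with probability at least $1/2$:

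- the observations are more than $2n^{-3}$ apart;
- the empirical distribution function is within $2n^{-1/2}$ of the true one;
- at least $cn\sigma$ observations lie in $E$.

Assume them, and write

$$\hat f_n=k*\hat\theta,\qquad g=u*\theta_0,\qquad\rho=\|u*\hat\theta-g\|_1 .$$

We have $\hat f_n=u*\hat\theta+\zeta*\hat\theta+O(\sigma)$ uniformly. By the first property, $\sum_i(\zeta*\hat\theta)(X_i)\le H$.

Take $X_i\in E$, and put $y=X_i-z/2$ and $S=[z+y,1+y]$. Then $X_i\notin S$. On $S$ we have $g\ge c$ and $|k_y-u(\cdot-y)|\le C\sigma$. Differentiating the log-likelihood in the direction of $k_y$, and using $1/\hat f_n\ge(2g-\hat f_n)/g^2$ on $S$, we get

$$1\ge P_n\frac{k_y}{\hat f_n}\ge\frac{H}{2n\hat f_n(X_i)}+P_n\Big[u(\cdot-y)\,\frac{2g-u*\hat\theta}{g^2}\Big]-C\sigma .$$

The function in brackets, taken to be zero off $S$, has uniformly bounded variation. Since $\|f_0-g\|_1\le C\sigma$, its $P_n$-integral differs by at most $Cn^{-1/2}$ from its integral against $g$. The latter is at least $1-C\rho$. Therefore

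$$\hat f_n(X_i)\ge\frac c{n\rho+\sqrt n}\qquad\text{for all }X_i\in E.\tag{16}$$

There is a cubic polynomial $Q$ with $\int Q(x)u(x-y)\,dx=y(y-1/2)^2$. The right side is nonnegative on $[0,1]$ and vanishes on the support of $\theta_0$. Hence $\hat\theta[z/5,z]\le C\rho$. Moreover, $u*\hat\theta=0$ on $E$, and

$$\sum_{X_i\in E}(\zeta*\hat\theta)(X_i)\le H\hat\theta[z/5,z].$$

So the average of $\hat f_n$ over the observations in $E$ is at most $C(\sigma+\rho/(n\sigma))$. Comparing this with (16), and writing $x=n^{1/3}\rho$, we find $(x+n^{-1/6})(1+x)\ge c$. Thus $x\ge c$ for large $n$. Since $2\sqrt2\,h(\hat f_n,f_0)\ge\|\hat f_n-f_0\|_1\ge\rho-C\sigma$,

$$h^2(\hat f_n,f_0)\ge cn^{-2/3}.\tag{17}$$

*Iteration.* Start from any admissible $u_1$, and put $n_0=1$. Given $u_j$ and $n_{j-1}$, carry out the construction with $u=u_j$ and $H=2^{-j}/(3n_{j-1})$. Choose $n=n_j>n_{j-1}$ so large that (15), with $d=2j$, and (17) imply the two asserted inequalities, and that $u^+-u_j$ has total variation at most $3H$. Put $u_{j+1}=u^+$, which is admissible with $z/4$ in place of $z$.

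The sequence $u_j$ converges in the variation norm to an absolutely continuous density $k$, and $\|k-u_{j+1}\|_\infty\le1/n_j$ for every $j$. So the conclusions of all stages apply to $k$. □
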